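# Latent k-Polytopes without Separation: Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Interpolative Convex Rank (ICR) of a matrix was proposed as a way to read off the number of vertices of a Latent $k$-Polytope (LkP) from data. Its efficient computation was left open, and the published algorithms that find $k$ assume well separated vertices. This paper removes separation. Suppose the convex hull of $n$ points in $\Re^d$ is within Hausdorff distance $\varepsilon$ of some polytope with $k$ vertices. Given only the points and $\varepsilon$, a randomized algorithm finds, in expected polynomial time, at most $k$ convex combinations of the points whose hull has error $O(\varepsilon\log 2k)$. The factor does not depend on the dimension or the diameter. It is optimal up to a $\log\log k$ factor: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Euclidean error $o(\varepsilon\log k/\log\log k)$ cannot be achieved in polynomial time, even with $k\,\mathrm{polylog}(k)$ vertices. If the vertices must be input points, as in ICR, no polylogarithmic factor can be achieved. The same upper bound holds for learning an LkP in Hausdorff distance under the proximity and bounded perturbation assumptions alone, with their parameters given. It also holds for near-separable non-negative matrix factorization with no conditioning assumption.

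## 1. Introduction

Topic models, mixed membership block models and clustering share a geometric description. Latent points are drawn from a polytope $\mathrm K$ with $k$ vertices and are then perturbed to produce the data. This is the LkP model of Bhattacharyya & Kannan (2020). Bhattacharyya, Kannan & Kumar (2021) asked how $k$ can be found from the data. They showed that it equals the least number of subset averages of the data whose hull approximates all subset averages. They called this quantity ICR, and noted that no polynomial time algorithm for it was known.

Their characterization and their algorithm both require each vertex of $\mathrm K$ to be far from the hull of the others. This can fail for simple reasons: two topics may be similar, or one may be almost a blend of several others. The individual vertices, and their exact number, may then be unidentifiable. The polytope is still identifiable in Hausdorff distance, so a natural goal remains.

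*If some model with $k$ vertices explains the data to accuracy $\varepsilon$, can we efficiently find a model that is no larger and almost as accurate?*

The difficulty is that $\varepsilon$ can be tiny compared with the diameter of $\mathrm K$. Greedy selection and sampling incur errors that grow with the diameter. This paper determines the best achievable loss up to a factor $\log\log k$.

**Contributions:**

- We give an expected polynomial time algorithm that uses at most $k$ vertices and has error $O(\varepsilon\log 2k)$. It is given $\varepsilon$ but not $k$ (Theorem 1).
- We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a loss of order $\log k/\log\log k$ is necessary in Euclidean space. We also prove that ICR itself is hard to approximate with any polylogarithmic loss in both size and error (Theorem 2).
- The main tool is a rounding theorem for Markov chains whose rows are dominated by a measure of small total mass (Theorem 3).
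- We deduce guarantees for LkP and for near-separable non-negative matrix factorization (NMF) that assume nothing about the positions of the vertices (Theorem 12 and Corollary 13).

## 2. Preliminaries and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown. The columns of a $d\times n$ matrix $\mathbf A$ are $a_1,\dots,a_n$. The average of the columns indexed by $R$ is $A_{\cdot,R}$, and $\|\mathbf A\|$ is the spectral norm. Convex hulls are denoted by $\mathsf{CH}$ and Hausdorff distance by $\mathsf{dist}$. The distance to the empty set is infinite. Inequalities between vectors hold coordinatewise.

The vector norm $|\cdot|$ has unit ball $\mathbf B$ and is Euclidean by default. In Theorem 1 and Section 4 it may also be $\ell_1$ or $\ell_\infty$. Inputs are rational. We describe convex programs as if they were solved exactly. Solving them to exponentially small additive error changes only absolute constants.

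### 2.1. Review of LkP and Problem Statement

**Definition 1.** The matrix $\mathbf A$ is generated by an LkP with polytope $\mathrm K$ and perturbation $\sigma$ if $\|\mathbf A-\mathbf P\|=\sigma\sqrt n$ for a matrix $\mathbf P$ whose columns lie in $\mathrm K$.

Let $\varepsilon>0$, and let $\delta n$ be a positive integer. We use two of the three standard assumptions on the model.

- **Proximity:** every vertex of $\mathrm K$ is within $\varepsilon$ of $P_{\cdot,R}$ for some $R$ with $|R|=\delta n$.
- **Bounded perturbations:** $\sigma/\sqrt\delta\le\varepsilon$.

The third standard assumption, separation, is not made.

**Definition 2.** $\mathtt{ICR}(\varepsilon,\mathbf A)$ is the least number of columns of $\mathbf A$ whose hull is within Hausdorff distance $\varepsilon$ of $\mathsf{CH}(\mathbf A)$. The *convex rank* $\mathtt{CR}(\varepsilon,\mathbf A)$ is the least number of arbitrary points with this property.

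Clearly $\mathtt{CR}\le\mathtt{ICR}$. Our problem is to find, given $\mathbf A$ and $\varepsilon$, at most $\mathtt{CR}(\varepsilon,\mathbf A)$ points whose hull is as close as possible to $\mathsf{CH}(\mathbf A)$.

We will use the following observation twice. If a polytope is within $\varepsilon$ of $\mathsf{CH}(\mathbf A)$, then moving each vertex to a nearest point of $\mathsf{CH}(\mathbf A)$ gives an inscribed polytope within $2\varepsilon$.

### 2.2. Related Literature

**Latent polytopes.** The algorithms of Bhattacharyya & Kannan (2020), Bakshi et al. (2021) and Bhattacharyya et al. (2021) require each vertex to be far from the span of the others. Bhattacharyya, Kannan & Kumar (2023) weaken this to separation from the convex hull. Without separation, they achieve error $\gamma\cdot\mathrm{diam}(\mathrm K)$ from a sufficiently accurate optimization oracle, using $(dk)^{\mathrm{poly}(1/\gamma)}$ points.

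**Sparse convex hulls.** The closest earlier result is due to Blum, Har-Peled & Raichel (2019). For a set of unit diameter with $\mathtt{ICR}(\varepsilon,\mathbf A)=k$, they find $O(k/\varepsilon^{2/3})$ columns with error $O(\varepsilon^{1/3})$. Both losses are unbounded as $\varepsilon\to0$. They also give a hitting set algorithm, in the tradition of Clarkson (1993), whose running time is exponential in the dimension.

**Separable NMF.** The robustness guarantees of Arora et al. (2012), Recht et al. (2012) and Gillis (2013) depend on the separation of the vertices. Our relaxation is a variant of those of Esser et al. (2012) and Recht et al. (2012). The contribution here is its rounding.

**Techniques.** Settling forced centers first and then exploiting slack among the others is the strategy of Panigrahy & Vishwanathan (1998) for asymmetric $k$-center. Lemma 4 uses the soft covering argument of Wyner (1975). Its passage to an exact minorization is in the spirit of the construction of small sets for Markov chains (Meyn & Tweedie, 1993). The lower bound uses random sparsification to obtain large girth, an idea applied to Label Cover by Dinitz, Kortsarz & Raz (2012).

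## 3. Approximating the Convex Rank

The two main results are as follows.

**Theorem 1.** *There is a randomized algorithm, running in expected polynomial time, that takes $\mathbf A$ and $\varepsilon>0$ and returns $S\subseteq\mathsf{CH}(\mathbf A)$ with*
$$|S|\le k,\qquad \mathsf{dist}(\mathsf{CH}(S),\mathsf{CH}(\mathbf A))\le c_0\,\varepsilon\log 2k .$$
*Here $k=\mathtt{CR}(\varepsilon,\mathbf A)$ and $c_0$ is an absolute constant.*

**Theorem 2.** *For every constant $c\ge1$ there is $c'>0$ such that, given $(\mathbf A,k)$ in Euclidean space, it is NP-hard under randomized reductions to distinguish (Yes) from (No-a). It is likewise hard to distinguish (Yes) from (No-b).*

- *(Yes) The columns of $\mathbf A$ lie in a polytope with at most $k$ vertices, each within distance $3$ of a column. In particular, $\mathtt{ICR}(3,\mathbf A)\le k$.*
- *(No-a) $\mathtt{CR}(c'\log k/\log\log k,\ \mathbf A)>k(\log k)^c$.*
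- *(No-b) $\mathtt{ICR}((\log k)^c,\ \mathbf A)>k(\log k)^c$.*

**Remarks:** The Hausdorff distance between two polytopes given by their vertices can be computed in polynomial time. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, case (a) shows that the factor in Theorem 1 can be improved by at most $O(\log\log k)$. Case (b) shows that the algorithm must be allowed to average columns.

Theorem 1 also bears on finding $k$, since
$$\mathtt{CR}(c_0\varepsilon\log 2k,\mathbf A)\le|S|\le\mathtt{CR}(\varepsilon,\mathbf A).$$
The algorithm therefore computes the convex rank exactly whenever that rank is constant between these two scales.

Both proofs rest on one picture. Writing each column approximately as a convex combination of columns defines a Markov chain, and each step of this chain costs error $O(\varepsilon)$. The convex relaxation produces a chain in which one step carries only $O(\log 2k)$ bits of information. Among $O(\log 2k)$ steps there is then one that loses little information, and at that step the chain can be routed through $O(k)$ distributions. For the lower bound we build chains that look like trees for $\log k/\log\log k$ steps. On a tree, a distribution is no more useful than a single state.

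## 4. Upper Bound Proof

We first prove the rounding theorem, which gives $O(k)$ vertices. Sections 4.2 and 4.3 supply the tools that bring the number down to $k$.

### 4.1. Rounding a Markov chain

Let $X$ be a row-stochastic matrix on a finite set $V$. Put $\mu(z)=\max_yX(y,z)$, and let $\kappa\ge2$ be an integer with $\sum_z\mu(z)\le\kappa$. Call $\varphi:V\to[0,\infty)$ *admissible* if $\min\varphi=0$ and $X\varphi\le\varphi+1$. Probability vectors are rows, so $\nu\varphi$ is the mean of $\varphi$ under $\nu$.

**Theorem 3.** *In expected time polynomial in $\kappa$ and the size of $X$, one can find a family $\mathcal N$ of $O(\kappa)$ probability vectors such that every admissible $\varphi$ satisfies*
$$\min_{\nu\in\mathcal N}\nu\varphi=O(\log\kappa).$$

Admissible functions need not be uniformly bounded, so approximation in total variation is not enough. We need coordinatewise domination. For an integer $g\ge2$, set
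$$T_g=\lceil 2\log\kappa/g\rceil,\qquad \Psi(g)=2^{2^{50g^2}}.$$
Say that $\mathcal N$ *$g$-covers* a probability vector $u$ if
$$uX^{T_g+2}\ge\sum_{\nu\in\mathcal N}c_\nu\nu\quad\text{for some } c_\nu\ge0 \text{ with } \sum_\nu c_\nu\ge1-1/g .$$
An admissible $\varphi$ satisfies $X^t\varphi\le\varphi+t$. So if $\mathcal N$ $g$-covers $u$, then
$$\min_{\nu\in\mathcal N}\nu\varphi\le\frac{u\varphi+T_g+2}{1-1/g}.\tag{1}$$

**Lemma 4.** *Let $u_1,u_2,\dots$ be finitely many probability vectors, with weights $\pi(j)>0$ summing to one. One can find at most $\kappa\Psi(g)$ probability vectors that $g$-cover a set of $u_j$ of total weight at least $1/2$. The expected time is polynomial in the input size and $\kappa\Psi(g)$.*

*Proof.* Let $T=T_g$. Draw $J\sim\pi$ and $Z_0\sim u_J$, and run the chain to obtain $Z_1,\dots,Z_{T+2}$. Write $W=Z_{T+2}$.

*Step 1: choosing a time.* Since $X(y,\cdot)\le\mu$, each row of $X$ has relative entropy at most $\log\kappa$ with respect to the normalization of $\mu$. Hence the mutual information $I(Z_t;Z_{t+1})$ is at most $\log\kappa$ for all $t$. By data processing, the quantities
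$$I(J;Z_s)-I(J;Z_{s+1})\qquad\text{and}\qquad I(Z_{s+1};W)-I(Z_s;W)$$
are non-negative. Their total over $s\in[T]$ is at most $I(J;Z_1)+I(Z_{T+1};W)\le2\log\kappa\le gT$. Fix an $s$ for which both are at most $g$, and put $Y=Z_s$ and $Z=Z_{s+1}$.

We write $P(y)$, $P(z\mid j)$ and so on for the probabilities of this process. Let $\beta_z$ be the law of $W$ given $Z=z$. Then $\bar\beta_y=\sum_zX(y,z)\beta_z$ is the law of $W$ given $Y=y$. Define
$$R_1=\frac{P(J\mid Y)}{P(J\mid Z)},\qquad R_2=\frac{\beta_Z(W)}{\bar\beta_Y(W)},\qquad R_3=\frac{X(Y,Z)}{\kappa P(Z)}.$$
For $i=1,2$, the choice of $s$ gives $\mathbb E\log R_i\le g$, and direct summation gives $\mathbb E[1/R_i]\le1$. Also $\mathbb ER_3\le\sum_z\mu(z)/\kappa\le1$. Using $\log_+x\le x$ and $\log_+x=\log x+\log_+(1/x)$, we obtain
$$\mathbb E\log_+R_2\le g+1,\qquad \mathbb E\log_+(R_1R_3)\le g+2.\tag{2}$$

Set
$$\xi=\frac1{16g},\quad \Lambda=3^{16g(g+1)},\quad \theta=\frac\xi\Lambda,\quad L=\exp\Big(\frac{g+2}{\xi\theta}\Big),\quad N=\kappa\Psi(g).$$
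Since $(g+2)/(\xi\theta)\le2^{42g^2}$, we have $N\ge\kappa L/(\xi\theta)^2$.

*Step 2: trimming.* With minima and positive parts taken coordinatewise, define
$$\rho_y=\Big(\sum_zX(y,z)\min(\beta_z,\Lambda\bar\beta_y)-\theta\Lambda\bar\beta_y\Big)_+ .$$
This vector remains dominated after any $\theta$ fraction of the transitions out of $y$ is discarded. Precisely, for $\omega:V\to[0,1]$,
$$\sum_zX(y,z)(1-\omega(z))\le\theta\quad\Longrightarrow\quad\sum_zX(y,z)\omega(z)\beta_z\ge\rho_y.\tag{3}$$
Indeed, after $\beta_z$ is truncated at $\Lambda\bar\beta_y$, the discarded transitions contribute at most $\theta\Lambda\bar\beta_y$.

We have $|\rho_y|_1\le1$. By (2) and Markov's inequality,
$$\mathbb E|\rho_Y|_1\ge1-\Pr(R_2>\Lambda)-\theta\Lambda\ge1-2\xi.\tag{4}$$

*Step 3: sampling.* Draw $y_1,\dots,y_N$ independently from the law of $Y$. Let $\mathcal N$ consist of the non-zero vectors $\rho_{y_i}$, normalized. Define
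$$c_i(j)=\frac{P(y_i\mid j)}{NP(y_i)},\qquad h_j(z)=\sum_ic_i(j)X(y_i,z),\qquad o_j=\sum_z\big(h_j(z)-P(z\mid j)\big)_+ .$$
For fixed $j$ and $z$, the number $h_j(z)$ is an average of $N$ independent terms, each with mean $P(z\mid j)$. By Bayes' rule, a non-zero term coming from a sample $y$ equals $\kappa R_1R_3\,P(z\mid j)$, with $R_1R_3$ evaluated at $(j,y,z)$.

Split the terms according to whether $R_1R_3>L$. After summing over $z$ and averaging over $j$, the large terms have expected total $\Pr(R_1R_3>L)$. The contribution of the other terms to $h_j(z)$ has mean at most $P(z\mid j)$ and variance at most $\kappa LP(z\mid j)^2/N$. Therefore, by (2),
$$\mathbb E\sum_j\pi(j)o_j\le\frac{g+2}{\log L}+\sqrt{\frac{\kappa L}N}\le2\xi\theta.\tag{5}$$

*Step 4: exact domination.* Put $\omega_j(z)=\min(1,P(z\mid j)/h_j(z))$, with $\omega_j(z)=1$ if $h_j(z)=0$. Let $I_j$ be the set of $i$ for which $y_i$ and $\omega_j$ satisfy the hypothesis of (3). Since
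$$\sum_ic_i(j)\sum_zX(y_i,z)(1-\omega_j(z))=o_j,$$
we have $\sum_{i\notin I_j}c_i(j)\le o_j/\theta$. By (3),
$$u_jX^{T+2}=\sum_zP(z\mid j)\beta_z\ \ge\ \sum_zh_j(z)\omega_j(z)\beta_z\ \ge\ \sum_{i\in I_j}c_i(j)\rho_{y_i}.$$
Let $\alpha_j\le1$ be the mass of the right side. By (4) and (5),
$$\mathbb E\sum_j\pi(j)\alpha_j\ge\mathbb E|\rho_Y|_1-2\xi\ge1-\frac1{4g}.$$
So with probability at least $1/2$ we have $\sum_j\pi(j)(1-\alpha_j)\le1/(2g)$. In that case the indices with $\alpha_j\ge1-1/g$ have weight at least $1/2$.

The numbers $\alpha_j$ can be computed. The algorithm tries every $s\in[T]$ and repeats until it succeeds. ∎

Lemma 4 covers only half of the vectors, and repeating it enlarges the family. We shrink the family again by covering its own members.

*Proof of Theorem 3.* Apply Lemma 4 with $g=2$ to the point masses at states with $\mu(z)>0$, weighted in proportion to $\mu$. Repeat on the uncovered states. After $\lceil\log_22\kappa\rceil$ rounds, the uncovered states have $\mu$-mass at most $1/2$.

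Let $\varphi$ be admissible, with $\varphi(q)=0$. The row $X(q,\cdot)$ gives mass at least $1/2$ to covered states, and $X\varphi(q)\le1$. So some covered state has $\varphi\le2$. By (1), the family built so far has $\min_\nu\nu\varphi=O(\log\kappa)$. Its size is at most $\kappa\Psi(2)\lceil\log_22\kappa\rceil$.

For $i\ge1$, put $m_i=\Psi(2^i)^2$. A family of size at most $\kappa m_{i+1}$ can be reduced as follows. Apply Lemma 4 with $g=2^i$ a total of $\log_2m_{i+1}$ times, each time with uniform weights on the members not yet covered. At most $\kappa$ members remain uncovered. The new family consists of these members and the new vectors. Since $\log_2m_{i+1}=2^{200g^2+1}<\Psi(g)$, its size is at most
$$\kappa\big(1+\Psi(g)\log_2m_{i+1}\big)\le\kappa m_i .$$
By (1), this changes the value $v=\min_\nu\nu\varphi$ to at most
$$\frac{v+2^{1-i}\log\kappa+3}{1-2^{-i}}.$$

Let $i_0\ge1$ be least with $m_{i_0}\ge\Psi(2)\lceil\log_22\kappa\rceil$, so certainly $i_0=O(\log\kappa)$. Reduce for $i=i_0-1,\dots,1$. Each of these $i$ has $m_i=O(\log\kappa)$, so the expected time is polynomial. The final family has size at most $m_1\kappa$. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, its value is $O(\log\kappa)$. ∎

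### 4.2. Finding the separated vertices

Write $C=\mathsf{CH}(\mathbf A)$, and let $\mathrm{err}(S)=\mathsf{dist}(\mathsf{CH}(S),C)$ for $S\subseteq C$. After doubling $\varepsilon$, we may fix an unknown set $M\subseteq C$ with at most $k$ points and $\mathrm{err}(M)\le\varepsilon$. It suffices to prove Theorem 1 with $k=|M|$.

A *depth function* is a function $f(x)=\max_{y\in C}u\cdot y-u\cdot x$, where $u$ has dual norm one. It is affine, $1$-Lipschitz, non-negative on $C$, and zero at some column. The Separating Hyperplane Theorem gives two facts about finite $S\subseteq C$.

- **(D1)** $\mathrm{err}(S)=\max_f\min_{s\in S}f(s)$, where $f$ ranges over depth functions.
- **(D2)** If some $x\in C$ is at distance more than $r$ from $\mathsf{CH}(S)$, then some depth function exceeds $r$ on all of $S$.

Call $m\in M$ *separated* if its distance from $\mathsf{CH}(M\setminus\{m\})$ exceeds $100\varepsilon$. Let $M_0$ be the set of the remaining members, and put $b=|M_0|$. Both $b=0$ and $b=k$ are allowed.

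**Lemma 5.** *Given $\mathbf A$ and $\varepsilon$, one can find in polynomial time a set $F\subseteq C$ with $|F|\le k$ and $\mathrm{err}(F\cup M_0)\le16\varepsilon$.*

*Proof.* Call $y\in C$ a *parent* of $x$ if $x\in\frac12y+\frac12C+\varepsilon\mathbf B$. Call it a *grandparent* of $x$ if $x\in\frac14y+\frac34C+2\varepsilon\mathbf B$. A parent of a parent is a grandparent. Every depth function satisfies
$$f(y)\le2(f(x)+\varepsilon)\ \text{ for a parent } y,\qquad f(y)\le4(f(x)+2\varepsilon)\ \text{ for a grandparent } y.\tag{6}$$
Finding a common parent or grandparent of given columns is a convex program.

Let $N_j$ be the set of $i$ such that $a_i$ and $a_j$ have a common parent. Call $j$ *exposed* if both of the following hold:

- the columns indexed by $N_j$ have a common grandparent $z_j$;
- $a_j$ is at distance more than $32\varepsilon$ from the hull of the columns outside $N_j$.

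For exposed $j$, compute by (D2) a depth function $f_j$ that exceeds $32\varepsilon$ on the columns outside $N_j$. Put $D_j=\{i:f_j(a_i)\le2\varepsilon\}$, a non-empty subset of $N_j$. Select a maximal collection of exposed indices whose sets $D_j$ are pairwise disjoint. Let $F$ consist of the corresponding points $z_j$.

Fix a representation of each $m\in M$ as a convex combination of columns. For a selected $j$, (D1) gives some $m$ with $f_j(m)\le\varepsilon$. Its representation puts weight more than $1/2$ on $D_j$. The sets $D_j$ are disjoint, so $|F|\le k$.

Now let $m$ be separated. Take a depth function $f^*$ exceeding $100\varepsilon$ on $M\setminus\{m\}$. Any $x\in C$ with $f^*(x)\le49\varepsilon$ is within $\varepsilon$ of a convex combination of $M$. That combination has depth at most $50\varepsilon$, so it puts weight at least $1/2$ on $m$. Thus
$$x\in C,\ f^*(x)\le49\varepsilon\quad\Longrightarrow\quad m\text{ is a parent of }x.\tag{7}$$

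Choose $j^*$ with $f^*(a_{j^*})=0$. By (7), every column outside $N_{j^*}$ has $f^*>49\varepsilon$, which gives the distance condition. If $i\in N_{j^*}$, then a common parent $y$ of $a_i$ and $a_{j^*}$ has $f^*(y)\le2\varepsilon$ by (6). By (7), $m$ is a parent of $y$, and so a grandparent of $a_i$. Hence $j^*$ is exposed.

By maximality, there are a selected $j$ and an index $i\in D_j\cap D_{j^*}$. As $m$ is a grandparent of $a_i$, (6) gives $f_j(m)\le16\varepsilon$. So the representation of $m$ puts weight at least $1/2$ on $N_j$.

Let $f$ be any depth function with $f(m)\le\varepsilon$. Some column indexed by $N_j$ then has $f\le2\varepsilon$, and (6) gives $f(z_j)\le16\varepsilon$. This holds for every separated $m$, so (D1) proves the lemma. ∎

### 4.3. Pruning

The first claim is a form of the counting argument in Theorem 5 of Bhattacharyya et al. (2021).

**Claim 6.** *If $S,M'\subseteq C$ both have error at most $e>0$, then at most $|M'|$ points of $S$ are farther than $4e$ from the hull of the rest of $S$.*

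*Proof.* For each $m\in M'$, fix a convex combination of $S$ within $e$ of $m$. Let $s$ be a point as in the statement. By (D2), some depth function $f$ exceeds $4e$ on $S\setminus\{s\}$. By (D1), some $m\in M'$ has $f(m)\le e$. Its combination has depth at most $2e$, so it puts weight more than $1/2$ on $s$. Distinct points $s$ therefore give distinct points $m$. ∎

The second claim uses the majority colouring argument of Kreutzer et al. (2017).

**Claim 7.** *Suppose $\mathrm{err}(S)\le e$, and each point of $I\subseteq S$ is within $r$ of the hull of the rest of $S$. In polynomial time one can delete at least $|I|/4$ points from $S$ and keep the error at most $2(e+r)$.*

*Proof.* For $s\in I$, let $p_s$ be a probability vector on $S\setminus\{s\}$ whose mean is within $r$ of $s$. Order $I$. Going forwards, give each $s$ a bit such that the earlier points with the same bit carry at most half of the $p_s$-mass of all earlier points. Going backwards, assign a second bit in the same way with respect to later points. The two bits define four classes, and each $p_s$ gives mass at most $1/2$ to the class of $s$. Delete the largest class.

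Let $f$ be a depth function, and take $s\in S$ with $f(s)\le e$. If $s$ was deleted, then $f$ has mean at most $e+r$ under $p_s$, and at least half of $p_s$ lies on surviving points. One of these has depth at most $2(e+r)$. ∎

### 4.4. Proof of Theorem 1

For $F$ as in Lemma 5, consider the following convex program in non-negative variables:
$$\begin{aligned}\min\ \sum_{i\in[n]}\mu_i\quad\text{subject to}\quad& x_{ji}\le\mu_i\quad(i,j\in[n]),\\ &\sum_ix_{ji}+\sum_{z\in F}x_{jz}=1\quad(j\in[n]),\\ &\Big|a_j-\sum_ix_{ji}a_i-\sum_{z\in F}x_{jz}z\Big|\le16\varepsilon\quad(j\in[n]).\end{aligned}\tag{8}$$

> **Algorithm 1.** Input: $\mathbf A$ and $\varepsilon$ (doubled as in Section 4.2).
>
> 1. Compute $F$ by Lemma 5. If $\mathrm{err}(F)\le16\varepsilon$, output $F$.
> 2. Solve (8). Define a chain on $[n]\cup\{\partial\}$ by $X(j,i)=x_{ji}$, $X(j,\partial)=\sum_{z\in F}x_{jz}$ and $X(\partial,\partial)=1$. Omit $\partial$ if $F$ is empty.
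> 3. Apply Theorem 3 with $\kappa=\lceil\sum_i\mu_i\rceil+2$. For each $\nu\in\mathcal N$ with $\nu([n])>0$, form $s_\nu=\sum_j\nu(j)a_j/\nu([n])$. Let $S$ consist of these points and $F$.
> 4. Put $e=\max(\mathrm{err}(S),202\varepsilon)$. Repeat $t_0$ times, for an absolute constant $t_0$: apply Claim 7 with $r=4e$ to all points of $S$ within $4e$ of the hull of the rest, then replace $e$ by $10e$. Output $S$.

If the algorithm stops in Step 1, we are done. Otherwise $b\ge1$, by Lemma 5.

*The program (8) has value at most $b$.* Let $\mu$ be the sum of the coefficient vectors that represent the members of $M_0$. By Lemma 5, each column is within $16\varepsilon$ of a convex combination of $F\cup M_0$. Expanding the members of $M_0$ in this combination gives coefficients $x_{ji}\le\mu_i$. Hence $\kappa\le b+2$.

*Step 3 gives a small error.* Let $f$ be a depth function. Set
$$\varphi(j)=\frac{f(a_j)}{16\varepsilon},\qquad\varphi(\partial)=\frac{\min_{z\in F}f(z)}{16\varepsilon}.$$
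The constraints of (8) make $\varphi$ admissible, so some $\nu\in\mathcal N$ has $\nu\varphi=O(\log\kappa)$. The number $16\varepsilon\,\nu\varphi$ is a convex combination of $f(s_\nu)$ and $\min_Ff$. By (D1), after Step 3 we have
$$\mathrm{err}(S)=O(\varepsilon\log(b+2)),\qquad|S|\le k+c_1b,$$
where $c_1$ is an absolute constant.

*Step 4 removes the excess.* Apply Claim 7 to $M$, with $I=M_0$. This shows that there is a set $M'$ with error at most $202\varepsilon$ and size at most $k':=k-b/4$. By Claims 6 and 7, each round of Step 4 deletes at least $(|S|-k')/4$ points and preserves $\mathrm{err}(S)\le e$. After $t_0$ rounds,
$$|S|-k'\le(3/4)^{t_0}(c_1+1/4)\,b .$$
For a large enough constant $t_0$, the right side is at most $b/4$, so $|S|\le k$. The error bound has grown only by the constant factor $10^{t_0}$. As $b\le k$, the theorem follows. ∎

## 5. Lower Bound Proof

We first build a system of states in which each state has several *rules*. A rule is a probability vector on the states. We then realize this system in Euclidean space.

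### 5.1. The construction

A Label Cover instance consists of a bipartite multigraph $(U,U',E)$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labelling.

**Theorem 8** (Moshkovitz & Raz, 2010; Dinur & Steurer, 2014). *For every constant $c_2$, there is a polynomial time map from 3CNF formulas of size $s$ to Label Cover instances with $|\Sigma|\le s^{O(1)}$ and $|\Sigma'|\le(\log s)^{O(1)}$. Satisfiable formulas give value $1$. Unsatisfiable formulas give value at most $(\log s)^{-c_2}$.*

This combines two published results. The first gives soundness $\gamma$ with size $s^{1+o(1)}\mathrm{poly}(1/\gamma)$, $\log|\Sigma|\le\mathrm{poly}(1/\gamma)$ and $\log|\Sigma'|=O(\log(1/\gamma))$. The second bounds the value of the $j$-fold parallel repetition by $(4\gamma)^{j/4}$. Take $1/\gamma$ to be a small power of $\log s$, and $j$ a large constant.

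Assume $s$ is large, and put $\lambda=\lceil(\log s)^{c+1}\rceil$. Let $T=\lfloor\log s/\log\log s\rfloor$ in case (a), and $T=\lambda$ in case (b). Take an instance with soundness $\gamma\le1/(\lambda(12T)^4)$. Add unused labels so that $L:=|\Sigma'|\ge2\lambda$. Set
$$r=T\lceil\log_2(12T|\Sigma|)\rceil,\qquad J=6LT,\qquad h=7LJr .$$
These parameters are polylogarithmic in $s$. Let $t=h^{6T+4}$ in case (a), and $t=1$ in case (b). In both cases $t\le s^{O(1)}$. Put $k_0=|E|t$ and $N=Lk_0$.

The state set $V$ has two kinds of states.

- The $N$ *main states* are the triples in $E\times\Sigma'\times[t]$. The *cloud* of $(w,a)\in U'\times\Sigma'$ consists of the main states whose edge ends at $w$ and whose label is $a$.
- Each main state has $J$ *auxiliary states* as its children. Its only rule is the uniform distribution on its children.

The rules of each auxiliary state are generated independently, as follows.

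1. Pick $u\in U$ with probability proportional to its degree.
2. Pick $r$ independent uniform edges $e_i=(u,w_i)$ at $u$.
3. For each $i\in[r]$ and $a\in\Sigma'$, independently pick a uniform state $v_{i,a}$ from the cloud of $(w_i,a)$.
4. For each $\tau\in\Sigma$ on which all the $\pi_{e_i}$ are defined, include as a rule the empirical distribution of the states $v_{i,\pi_{e_i}(\tau)}$, $i\in[r]$.

Draw an arc from each main state to each of its children, and from each auxiliary state to each of its states $v_{i,a}$. We call the arcs of the second kind *random*.

If the formula is satisfiable, let $V^*$ be the set of main states that agree with a satisfying labelling. Then $|V^*|=k_0$, and every auxiliary state has a rule supported on $V^*$.

### 5.2. Unsatisfiable formulas

In this subsection the formula is unsatisfiable.

**Lemma 9.** *With probability $1-o(1)$, every set of at most $\lambda k_0/2$ states is contained in a set $\bar S\subsetneq V$ with the following property: every rule of every state outside $\bar S$ gives $\bar S$ mass at most $1/T$.*

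*Proof.* Fix a set $S$ of at most $\lambda k_0$ main states. Call an auxiliary state *bad for $S$* if one of its rules gives $S$ mass more than $1/T$. Call a main state *bad for $S$* if more than $J/T$ of its children are bad.

Let $x(w,a)$ be the fraction of the cloud of $(w,a)$ that lies in $S$, and let $x(w)=\sum_ax(w,a)$. Over a uniform edge $(u,w)$, the mean of $x(w)$ is $|S|/k_0\le\lambda$. Define
$$\mathrm{val}(u)=\max_{\tau\in\Sigma}\ \mathbb E_{e=(u,w)}\,x(w,\pi_e(\tau)),$$
where undefined terms count as zero.

Put $\lambda'=\sqrt{\lambda/\gamma}$. Give each $u$ a maximizing label. Label each $w$ with $x(w)\le\lambda'$ at random, so that $a$ has probability at least $x(w,a)/\lambda'$. The other vertices $w$ meet at most a $\lambda/\lambda'$ fraction of the edges. Soundness therefore gives
$$\mathbb E_u\mathrm{val}(u)\le\lambda'\gamma+\lambda/\lambda'=2\sqrt{\lambda\gamma}\le\frac1{72T^2}.$$
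So $\mathrm{val}(u)>1/(6T)$ with probability at most $1/(12T)$.

Among $jT$ independent trials with success probability at most $1/(6T)$, the probability of at least $j$ successes is at most $(e/6)^j\le2^{-j}$. If $\mathrm{val}(u)\le1/(6T)$, a union bound over $\tau$ thus shows that the auxiliary state is bad with probability at most $|\Sigma|2^{-r/T}\le1/(12T)$. In total, an auxiliary state is bad with probability at most $1/(6T)$. The same tail bound shows that main states are bad, independently, with probability at most $2^{-6L}$.

Take a union bound over $S$ and over the set of bad main states. Except with probability
$$4^N\,2^{-6L\lambda k_0/2}\le2^{-N},$$
no $S$ of size at most $\lambda k_0$ has more than $\lambda k_0/2$ bad main states.

Now consider a set of at most $\lambda k_0/2$ states. Replace each auxiliary state in it by the main state whose child it is, and call the result $S_0$. Let $S_{i+1}$ be the union of $S_0$ with the main states that are bad for $S_i$. These sets increase and have size at most $\lambda k_0\le N/2$, so they stabilize at a set $S$ that omits some main state.

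Let $\bar S$ consist of $S$, the children of states in $S$, and the auxiliary states that are bad for $S$. It contains the given set. A state outside $\bar S$ is not bad for $S$, and if it is a main state, its only children in $\bar S$ are its bad ones. This gives the required property. ∎

Call a random arc *short* if it lies on a cycle of length at most $6T+1$ in the underlying undirected multigraph.

**Claim 10.** *In case (a), with probability $1-o(1)$ there are at most $k_0$ short arcs.*

*Proof.* A given choice $v_{i,a}$ is uniform over the $k_0$ main states with label $a$. The in-degree of a main state is therefore a sum of independent variables in $[0,r]$, one for each auxiliary state, with total mean $LJr$. By the Chernoff bound, it exceeds $6LJr$ with probability at most $2^{-6LJ}=o(1/N)$. So all degrees are at most $h$ with probability $1-o(1)$.

Condition on every random choice except the head of one random arc. If the rest of the graph has maximum degree at most $h$, then at most $h^{6T+1}$ states are within distance $6T$ of the tail. The head is uniform on a cloud of size at least $t$, so the arc is short with probability at most $h^{-3}$.

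There are at most $Nh$ random arcs. The expected number of short arcs, counted on the event that all degrees are at most $h$, is thus at most $N/h^2\le k_0/h$. Markov's inequality completes the proof. ∎

**Lemma 11.** *With probability $1-o(1)$ the following holds. Let $\mathcal N$ be any family of at most $(\lambda/2-1)k_0$ probability vectors on $V$, all of them point masses in case (b). Then there is $f:V\to[0,T]$ such that*

1. *$f(q)=0$ for some state $q$;*
2. *$pf\le f(v)+2$ for every state $v$ and every rule $p$ of $v$;*
3. *$\nu f\ge T/2$ for every $\nu\in\mathcal N$.*

*Proof.* Consider case (a). Let $\mathcal G$ be the undirected graph obtained by deleting the short arcs. The non-random arcs form a forest, so $\mathcal G$ has no cycle of length at most $6T+1$. Its balls of radius $3T$ are therefore trees.

Suppose $\nu\in\mathcal N$ gives mass more than $1/2$ to some ball of radius $T$. Fix one such ball, and let $\mathcal T_\nu$ be the concentric ball of radius $3T$. Choose a weighted centroid $c_\nu$ of this tree, so that each component of $\mathcal T_\nu-c_\nu$ has $\nu$-mass at most $1/2$.

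Apply Lemma 9 to the set of all these centroids and all tails of short arcs. Choose $q\notin\bar S$. Let $f(v)$ be the minimum of $T$ and the length of a shortest directed path from $q$ to $v$ that avoids $\bar S$. In particular, $f(q)=0$ and $f=T$ on $\bar S$.

Property 2 is clear if $f(v)=T$. Otherwise $v\notin\bar S$. A rule of $v$ then gives mass at most $1/T$ to $\bar S$, and $f\le f(v)+1$ on the rest of its support. Property 2 follows.

For property 3, let $O=\{v:f(v)<T\}$. The paths that define $O$ use no short arc. So $O$ is connected in $\mathcal G$ and lies in the ball of radius $T$ around $q$. Suppose $\nu(O)>1/2$. Then a ball was fixed for $\nu$, and it meets $O$. It follows that $O\subseteq\mathcal T_\nu$. But $O$ is connected and avoids $c_\nu\in\bar S$, so $\nu(O)\le1/2$, a contradiction. Hence $\nu f\ge T/2$.

In case (b), apply Lemma 9 to the states that carry the point masses, and define $f$ in the same way. Then $\nu f=T$ for every $\nu\in\mathcal N$. ∎

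### 5.3. Proof of Theorem 2

Each rule becomes a distant column. Many copies of the state set share these columns, so that they make up only a small part of the budget $k$.

Let $R$ be one more than the total number of rules, and put $\Lambda=T(|V|+R)$. Take orthonormal vectors $e_0$, $e_v$ for $v\in V$, and $e'_g$ for $g\in[R]$. Define
$$D=\{-e_0\}\cup\Big\{\Lambda\Big(e_v-\sum_zp(z)e_z\Big)-e_0\ :\ v\in V,\ p\text{ a rule of }v\Big\}.$$
The columns of $\mathbf A$ are the points $a_{g,v}=\Lambda(e'_g+e_v)$ and the points $20\Lambda\,y$ for $y\in D$. Put $k=R(k_0+1)$. The instance has polynomial size, so $\log k=O(\log s)$.

*Satisfiable formulas.* A rule $p$ of $v$, with corresponding $y\in D$, gives
$$a_{g,v}=\sum_zp(z)a_{g,z}+e_0+y .$$
Use this identity once for an auxiliary state and twice for a main state. Since $-e_0\in D$, in both cases we obtain
$$a_{g,v}=x+2e_0+y+y',\qquad x\in\mathsf{CH}\{a_{g,z}:z\in V^*\},\quad y,y'\in\mathsf{CH}(D).$$
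So every column lies in the hull of the points $20\Lambda y$, $y\in D$, and the points
$$\frac{a_{g,z}+2e_0}{1-1/(10\Lambda)},\qquad g\in[R],\ z\in V^*.$$
There are at most $k$ such points. Since $|a_{g,z}|=\sqrt2\Lambda$, each is within distance $3$ of a column. Thus (Yes) holds.

*Unsatisfiable formulas.* Assume the conclusion of Lemma 11. Let $S\subseteq\mathsf{CH}(\mathbf A)$ have at most $k(\log k)^c$ points. Write each point as a convex combination of columns. In case (b), let $S$ consist of columns, each representing itself.

Assign a point to $g\in[R]$ if the columns $a_{g,v}$ carry more than half of its weight. For some $g$, the number of assigned points is at most
$$2k_0(\log k)^c\le(\lambda/2-1)k_0.$$
Normalize their weights on the columns $a_{g,v}$ to obtain a family $\mathcal N$. Take $f$ and $q$ from Lemma 11.

Define a linear functional $\phi$ by
$$\phi(e_0)=-3,\qquad\phi(e_v)=f(v)/\Lambda,\qquad\phi(e'_g)=0,\qquad\phi(e'_{g'})=T/\Lambda\ \ (g'\ne g).$$
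Its norm is at most $\sqrt{10}$. We have $\phi(a_{g,v})=f(v)$. Property 2 gives $\phi\ge1$ on $D$, so $\phi\ge T$ on every column not of the form $a_{g,v}$.

It follows that $\phi\ge T/2$ on $S$. For points assigned to $g$, this uses property 3. Every other point has at least half of its weight on columns where $\phi\ge T$. As $\phi(a_{g,q})=0$, the column $a_{g,q}$ is farther than $T/7$ from $\mathsf{CH}(S)$.

In case (b), $T/7\ge(\log k)^c$ for large $s$, which gives (No-b). In case (a), the observation in Section 2.1 shows that every polytope with at most $k(\log k)^c$ vertices has error more than $T/14$. Since $T=\Omega(\log k/\log\log k)$, this gives (No-a). ∎

## 6. LkP and NMF without Separation

In an LkP the columns of $\mathbf A$ can be far from $\mathrm K$, and the subset smoothed matrix has exponentially many columns. A convex program reduces the problem to $n$ explicit points. The program is close to the self-representation program of Steinhardt, Charikar & Valiant (2018).

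**Theorem 12.** *Let $\mathbf A$ be generated by an LkP whose polytope $\mathrm K$ has $k$ vertices. Assume proximity and bounded perturbations with parameters $\delta$ and $\varepsilon$. Given $\mathbf A$, $\delta$ and $\varepsilon$, one can find in expected polynomial time a polytope with at most $k$ vertices that is within Hausdorff distance $O(\varepsilon\log2k)$ of $\mathrm K$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm achieves error $o(\varepsilon\log k/\log\log k)$, even with $k(\log k)^c$ vertices for a constant $c$.*

*Proof.* Let $\Delta$ be the set of probability vectors on $[n]$ with entries at most $1/(\delta n)$. Every $x\in\Delta$ has $|x|\le(\delta n)^{-1/2}$. By semidefinite programming, find a matrix $\mathbf P'$ with columns $p'_j$ and vectors $x^{(1)},\dots,x^{(n)}\in\Delta$ such that
$$\|\mathbf A-\mathbf P'\|\le\varepsilon\sqrt{\delta n},\qquad|p'_j-\mathbf Ax^{(j)}|\le2\varepsilon\quad(j\in[n]).$$

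This program is feasible with $\mathbf P'=\mathbf P$. Indeed, $|(\mathbf A-\mathbf P)x|\le\varepsilon$ for all $x\in\Delta$. By proximity, each vertex of $\mathrm K$ is within $2\varepsilon$ of the convex set $\mathbf A\Delta$. Hence so is each column of $\mathbf P$.

Let $\mathbf Q$ have columns $\mathbf Ax^{(j)}$. Each is within $\varepsilon$ of $\mathbf Px^{(j)}\in\mathrm K$. Conversely, let $m$ be a vertex of $\mathrm K$, and let $R$ be the set given by proximity. Then
$$|m-Q_{\cdot,R}|\le|m-A_{\cdot,R}|+|A_{\cdot,R}-P'_{\cdot,R}|+|P'_{\cdot,R}-Q_{\cdot,R}|\le2\varepsilon+\varepsilon+2\varepsilon .$$
So $\mathsf{dist}(\mathsf{CH}(\mathbf Q),\mathrm K)\le5\varepsilon$. Apply Theorem 1 to $\mathbf Q$ with accuracy $5\varepsilon$.

For the lower bound, a (Yes) instance of Theorem 2 is an LkP with $\mathbf P=\mathbf A$, $\delta=1/n$ and $\varepsilon=3$. Its polytope is within distance $3$ of $\mathsf{CH}(\mathbf A)$. A better learner would therefore distinguish (Yes) from (No-a). ∎

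**Corollary 13.** *Let $\mathbf A$ be non-negative. Suppose each of its columns is within $\ell_1$ distance $\varepsilon$ of the corresponding column of $\mathbf M\mathbf W$, where $\mathbf W$ is a column-stochastic $k\times n$ matrix that has every unit vector as a column. Given $\mathbf A$ and $\varepsilon$, one can find in expected polynomial time a non-negative factorization of inner dimension at most $k$, with $\ell_1$ error $O(\varepsilon\log2k)$ in every column.*

*Proof.* The hypotheses give $\mathsf{dist}(\mathsf{CH}(\mathbf A),\mathsf{CH}(\mathbf M))\le\varepsilon$ in $\ell_1$. The points returned by Theorem 1 lie in $\mathsf{CH}(\mathbf A)$, so they are non-negative. They form the first factor. The second factor is found by solving one linear program for each column. ∎

## 7. Conclusions

Separation is not needed to fit a latent polytope efficiently with no more vertices than the true model has. Without it, the best polynomial time loss in Hausdorff distance lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Two questions remain. The first is to close the $\log\log k$ gap. The second is to make the rounding practical, since the absolute constants that come from Lemma 4 are extremely large.

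## References

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

Bakshi, A., Bhattacharyya, C., Kannan, R., Woodruff, D. P., and Zhou, S. Learning a latent simplex in input-sparsity time. In *ICLR*, 2021.

Bhattacharyya, C. and Kannan, R. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. In *SODA*, 2020.

Bhattacharyya, C., Kannan, R., and Kumar, A. Finding $k$ in latent $k$-polytope. In *ICML*, 2021.

Bhattacharyya, C., Kannan, R., and Kumar, A. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

Blum, A., Har-Peled, S., and Raichel, B. Sparse approximation via generating point sets. *ACM Transactions on Algorithms*, 15(3), 2019.

Clarkson, K. L. Algorithms for polytope covering and approximation. In *WADS*, 1993.

Dinitz, M., Kortsarz, G., and Raz, R. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. In *ICALP*, 2012.

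Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*, 2014.

Esser, E., Möller, M., Osher, S., Sapiro, G., and Xin, J. A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. *IEEE Transactions on Image Processing*, 21(7), 2012.

Gillis, N. Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices. *SIAM Journal on Matrix Analysis and Applications*, 34(3), 2013.

Kreutzer, S., Oum, S., Seymour, P., van der Zypen, D., and Wood, D. R. Majority colourings of digraphs. *Electronic Journal of Combinatorics*, 24(2), 2017.

Meyn, S. P. and Tweedie, R. L. *Markov Chains and Stochastic Stability*. Springer, 1993.

Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

Panigrahy, R. and Vishwanathan, S. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*, 27(2), 1998.

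Recht, B., Ré, C., Tropp, J., and Bittorf, V. Factoring nonnegative matrices with linear programs. In *NIPS*, 2012.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.
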